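# Underdamped stochastic optimal transport with Gaussian boundary conditions: when is the optimal trap harmonic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the cheapest potential steering an underdamped Brownian particle on the line between two Gaussian equilibria is harmonic. The cost is the Kullback–Leibler divergence from free diffusion, plus $M$ times the divergence of the final state from the target. In general the answer is no.

Suppose that the inertia parameter $\varepsilon$ is small, that the duration satisfies $1\le T\lesssim\varepsilon^{-2}$, and that $\min\{M\varepsilon^2,1/T\}$ is small. We prove that a harmonic protocol is the global optimum when $M$ is below a constant times $\max\{1/\varepsilon,T\}$. Its stability is governed by $\Lambda=\min\{\varepsilon^2M^2,\,M/T,\,1/(\varepsilon^2T)\}$. For $M$ at most polynomial in $1/\varepsilon$, it turns into a saddle at $\Lambda$ of order $\sqrt{\ln(1/\varepsilon)}$ for expansions and of order $\ln(1/\varepsilon)$ for compressions. Both orders are sharp. For expansions at fixed $T$ and fixed $M\varepsilon^2$, anharmonic potentials lower the cost at leading order, by a factor that can be arbitrarily large.

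## I. Introduction

A mechanical Schrödinger bridge is a stochastic transport problem with two features:

- the cost is the relative entropy of the controlled process with respect to a reference diffusion;
- the particle has inertia, but the force may depend only on time and position.

The second feature is imposed by experiments, where one controls a potential. It also removes the Cole–Hopf linearization that solves Schrödinger's original problem.

Sanders, Baldovin and Muratore-Ginanneschi [1] derived the first-order optimality conditions and found their Gaussian solutions. Sanders, Lucente, Baldovin and Muratore-Ginanneschi [2] replaced the final constraint by a terminal cost of weight $M$. They take it as given that an optimal transition between Gaussian states stays Gaussian, and they use the resulting harmonic protocol as ground truth for a neural network. They also construct a multiscale approximation intended for $M\varepsilon^2\gg1$.

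The Gaussian ansatz does produce a stationary point. However, the running cost is evidently convex in the force only when the density is held fixed, and the density depends on the force. Can an anharmonic potential do better?

Control theory gives reason for doubt. Witsenhausen [3] showed that linear feedback can fail in a linear-quadratic-Gaussian problem when the controller forgets its past observations. Mitter and Sahai [4] showed that quantizing strategies can then win by an unbounded factor. Lu and Li [5] recently determined where linear strategies are optimal in that two-step problem. In continuous time, optimality equations for controllers with limited memory, and their Gaussian solutions, are given in [6]. A potential is such a controller, since it cannot infer the momentum from earlier positions. We know of no earlier proof or disproof of the ansatz for the mechanical bridge.

We show that the answer depends on one function of time, the coefficient of $p^2$ in the value function. This is the second Hermite coefficient, which requires special treatment in the expansion of [2]. It sets a price on kinetic temperature. A harmonic trap can change that temperature only by dilating the whole distribution. A fine ripple in the potential can change it locally: an oscillating ripple heats by Landau damping [7], and a slowly lowered lattice cools [8].

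A ripple must be fine enough for the noise to erase its trace before the final time. This is the origin of the logarithmic thresholds. The main part of our work is to show that no other small perturbation does better.

## II. Formulation of the problem

The dynamics in [2] is $dq=\varepsilon p\,dt$, $dp=(-p-\varepsilon\,\partial U_t)\,dt+\sqrt2\,dw$. We take the equilibria of $U_i=q^2/2$ and $U_f=q^2/(2r^2)$ as initial and target states. Thus $r>1$ is an expansion and $0<r<1$ is a compression.

We measure $q$ in units of the mean free path $\varepsilon$, and set $a=1/\varepsilon$ and $b=ra$. Then

$$dq_t=p_t\,dt,\qquad dp_t=\big(-p_t+F_t(q_t)\big)dt+\sqrt2\,dw_t, \tag{1}$$

with $\rho_i=\mathcal N(0,a^2)\otimes\mathcal N(0,1)$ and $\rho_f=\mathcal N(0,b^2)\otimes\mathcal N(0,1)$. If $f_t$ is the law at time $t$, the cost of [2] reads

$$\mathcal C[F]=\frac14\,\mathbb E\int_0^TF_t(q_t)^2\,dt+M\,\mathrm{KL}[f_T|\rho_f],\qquad 0<M<\infty. \tag{2}$$

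An *admissible protocol* is a Borel force, together with a weak solution of Eq. (1) started from $\rho_i$, of finite running cost. It is *harmonic* if the force is affine in $q$ with coefficients in $L^2(0,T)$.

Two combinations of the parameters will appear:

$$\nu=\min\Big\{M\varepsilon^2,\frac1T\Big\},\qquad \Lambda=\nu\min\{M,\varepsilon^{-2}\}.$$

For $T\ge1$ this is the $\Lambda$ of the abstract. Fix $r\ne1$ and $\tau\ge1$. By the *slow regime* we mean

$$\varepsilon\le c,\qquad 1\le T\le\tau\varepsilon^{-2},\qquad \nu\le c. \tag{3}$$

Here $c$ and $C$ denote small and large positive constants that depend only on $r$ and $\tau$, as do the constants in $O(\cdot)$ and $\asymp$. The symbol $\|\cdot\|$ is the $L^2$ norm in time. We write $K(u)=u-1-\ln u$.

## III. Analytical methods

### A. The best harmonic protocol

A nonzero mean only adds to the cost of a harmonic protocol, so we consider centred ones. Let $x^2$ be the variance of $q$, let $y=\dot x$, and let $\theta$ be the conditional variance of $p$ given $q$. For $F_t(q)=g_tq/x_t$, the moment equations are

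$$\dot x=y,\qquad \dot y=-y+\frac\theta x+g,\qquad \dot\theta=2-2\theta-\frac{2\theta y}x, \tag{4}$$

with initial value $(a,0,1)$. The cost becomes

$$\mathcal C=\frac14\|g\|^2+\frac M2\big[K(x_T^2/b^2)+y_T^2+K(\theta_T)\big]. \tag{5}$$

Equation (4) implies

$$\frac d{dt}(x^2\theta)=2x^2-2x^2\theta,\qquad \frac d{dt}(y^2+\theta)\le2-(y^2+\theta)+g^2. \tag{6}$$

Hence a bound on $\|g\|$ confines the trajectory to a compact subset of $\{x,\theta>0\}$. By weak compactness, Eq. (5) has a minimizer. We call any such minimizer a *harmonic optimum* $F^*$, and from now on $x,y,\theta,g$ refer to it.

Pontryagin's principle, with co-states $-\Pi/2$, $-g/2$ and $\lambda/(2\theta)$, gives

$$\begin{aligned}
\dot\Pi&=(g\theta+2\lambda y)/x^2,&\qquad \Pi_T&=2M(1/x_T-x_T/b^2),\\
\dot g&=g-\Pi-2\lambda/x,& g_T&=-2My_T,\\
\dot\lambda&=2\lambda/\theta+g\theta/x,& \lambda_T&=M(\theta_T-1).
\end{aligned} \tag{7}$$

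In particular, all these functions are smooth.

### B. The cost of leaving the harmonic class

Define

$$z=\frac qx,\qquad \zeta=\frac{p-yz}{\sqrt\theta},\qquad \gamma=\frac1\theta,\qquad \omega=\frac{\sqrt\theta}x,$$

and write any admissible force as $F=F^*+\delta_t(z)$. Equation (1) becomes

$$dz=\omega\zeta\,dt,\qquad d\zeta=(-\omega z-\gamma\zeta+\sqrt\gamma\,\delta)\,dt+\sqrt{2\gamma}\,dw. \tag{8}$$

For $\delta=0$, the law $f_t^*$ is the standard Gaussian in $(z,\zeta)$ at all times. We denote averages over that Gaussian by $\langle\cdot\rangle$, and expectations for $\delta=0$ by $\mathbb E_*$.

**Proposition 1.** *Let $\varepsilon,r,T,M>0$ be arbitrary, let $F$ be admissible, and put $j_t=\sqrt{\gamma_t}\,\mathbb E[\zeta_t|z_t]$. Then*

$$\mathcal C[F]-\mathcal C[F^*]=\mathbb E\int_0^T\Big(\frac{\delta^2}4+\lambda\,\delta\,j\Big)dt+M\,\mathrm{KL}[f_T|f_T^*], \tag{9}$$

$$\mathbb E\int_0^T\delta\,j\,dt\ \ge\ \mathbb E\int_0^Tj^2\,dt. \tag{10}$$

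*Consequently, $F^*$ is a global minimizer if some constant $\bar\lambda\ge0$ satisfies $(\lambda_t-\bar\lambda)^2\le\bar\lambda$ for all $t$. Examples are $-1/4\le\lambda\le3/4$ and $0\le\lambda\le2$.*

*Proof.* Let $\mathcal L=\omega(\zeta\partial_z-z\partial_\zeta)+\gamma(\partial_\zeta^2-\zeta\partial_\zeta)$, and set

$$V_t=V^{0}_t-\tfrac14(x\Pi+gy)z^2-\tfrac12\sqrt\theta\,g\,z\zeta+\tfrac12\lambda\zeta^2 .$$

Compare coefficients using Eqs. (4) and (7). For a suitable scalar $V^0_t$, one finds $(\partial_t+\mathcal L)V=-(F^*)^2/4$ and $V_T=M\ln(f_T^*/\rho_f)$. Moreover, $\sqrt\gamma\,\partial_\zeta V=-F^*/2+\lambda\sqrt\gamma\,\zeta$. The terminal cost equals $\mathbb EV_T+M\,\mathrm{KL}[f_T|f^*_T]$, so Itô's formula gives Eq. (9).

For Eq. (10) we combine the entropy inequality with a Feynman–Kac estimate, a standard device in hydrodynamic limits [9]. Take smooth compactly supported functions $e,v$ of $(t,z)$. Let $\mathcal R$ be the law of Eq. (8) with $\delta$ replaced by $e$, and put

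$$\psi_t=\mathbb E_{\mathcal R}\Big[\exp\int_t^T\big(\sqrt\gamma\,(v-e/2)\zeta-v^2\big)dt'\ \Big|\ z_t,\zeta_t\Big].$$

This function is smooth, with derivatives of at most exponential growth. Its backward equation and Gaussian integration by parts give

$$\tfrac12\tfrac d{dt}\langle\psi^2\rangle=\big\langle(\sqrt\gamma\,\partial_\zeta\psi-v\psi)^2\big\rangle\ge0 .$$

Since $\psi_T=1$, we have $\langle\psi_0\rangle\le1$. By Girsanov's theorem, the relative entropy of the controlled law with respect to $\mathcal R$ is at most $\frac14\mathbb E\int(\delta-e)^2$. The entropy inequality therefore yields

$$\mathbb E\int\big((v-e/2)j-v^2\big)\le\tfrac14\mathbb E\int(\delta-e)^2 .$$

By density in $L^2$ we may take $v=j/2$ and $e=\delta-j$. This gives Eq. (10).

Finally, Eq. (10) bounds Eq. (9) from below by $\mathbb E\int[\delta^2/4+(\lambda-\bar\lambda)\delta j+\bar\lambda j^2]$. The stated condition makes the integrand nonnegative. ∎

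### C. Second variation

Let $\delta$ be bounded and consider the force $F^*+\alpha\delta$. Its Girsanov density is smooth in $\alpha$ in every $L^p$ with $p<\infty$. Thus $f_t/f_t^*=1+\alpha h_t+O(\alpha^2)$ in these spaces. Duhamel's formula and Gaussian integration by parts give

$$h_t=\int_0^t\sqrt{\gamma_{t'}}\;\mathbb E_*\big[\delta_{t'}(z_{t'})\,\zeta_{t'}\,\big|\,z_t,\zeta_t\big]\,dt'. \tag{11}$$

By Eq. (9), $\mathcal C[F^*+\alpha\delta]=\mathcal C[F^*]+\alpha^2Q[\delta]+O(\alpha^3)$, where

$$Q[\delta]=\frac14\int_0^T\langle\delta^2\rangle\,dt+\int_0^T\lambda\sqrt\gamma\,\langle\delta\,\zeta\,h\rangle\,dt+\frac M2\langle h_T^2\rangle. \tag{12}$$

Only the middle term can be negative.

### D. Size of the multiplier

Put $\beta_t=\exp(-2\int_t^T\gamma)$. The following estimates are proved in Sec. S1.

**Proposition 2.** *In the slow regime, every harmonic optimum satisfies $x\asymp a$, $\theta\asymp1$ and $|y|+|g|\le C(a\nu+1/a)$ on $[0,T]$. Moreover, for some positive $A\asymp1$,*

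$$\lambda_T=-A(r-1)\Lambda+O\big(\min\{1,M/a^2\}\big),\qquad \lambda_t=\lambda_T\beta_t+O(\nu+a^{-2}). \tag{13}$$

Thus the multiplier is concentrated in a terminal boundary layer. For large $\Lambda$, an expansion ends too cold and heating is rewarded. A compression ends too hot and cooling is rewarded.

## IV. Results

**Theorem 1.** *Fix $r\neq1$ and $\tau\ge1$. Put $\kappa=1/2$ if $r>1$, and $\kappa=1$ if $r<1$. There are constants $c,C>0$ such that every harmonic optimum in the slow regime (3) has the following properties.*

*(i) Global optimality. If $M\le c\max\{1/\varepsilon,T\}$, then every admissible protocol satisfies*

$$\mathcal C[F]\ge\mathcal C[F^*]+\frac18\,\mathbb E\int_0^T(F-F^*)^2\,dt .$$

*(ii) Stability. If $\Lambda\le c\,[\ln(1/\varepsilon)]^\kappa$, then $Q[\delta]\ge\frac18\int_0^T\langle\delta^2\rangle\,dt$ for every bounded $\delta$.*

*(iii) Instability. If $\Lambda\ge C\,[\ln(2+M)]^\kappa$, then $Q[\delta]<0$ for a ripple*

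$$\delta_t=d(t)\cos(kaq/x_t),\qquad k\asymp\sqrt{\ln(2+M)},$$

*with $d$ smooth and supported in $(T-1,T-\frac12)$. Hence arbitrarily weak ripples beat every harmonic protocol.*

*Proof of (i).* Suppose $M\le c_1\max\{a,T\}$ with $c_1\le1$. Then $\Lambda\le c_1$ and $M/a^2\le c_1\tau$. For $c_1$ and $c$ small, Eq. (13) gives $|\lambda|\le1/8$. Equation (10) and the Cauchy–Schwarz inequality give $\mathbb E\int j^2\le\mathbb E\int\delta^2$. The claim now follows from Eq. (9). ∎

Parts (iii) and (ii) are proved in Secs. S2 and S3. Their conditions match up to constants when $M$ is bounded by a fixed power of $1/\varepsilon$. The table lists the resulting thresholds in two cases, with $\ell=\sqrt{\ln(1/\varepsilon)}$.

| Parameters, as $\varepsilon\to0$ | Expansion | Compression | Unstable side |
|---|---|---|---|
| $T\ge1$ fixed, $M\le c\varepsilon^{-2}$ | $\varepsilon M\asymp\ell^{1/2}$ | $\varepsilon M\asymp\ell$ | larger $M$ |
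| $\varepsilon^{-2}\le M\le\varepsilon^{-O(1)}$, $C\le T\le\tau\varepsilon^{-2}$ | $\varepsilon^2T\asymp\ell^{-1}$ | $\varepsilon^2T\asymp\ell^{-2}$ | shorter $T$ |

On the diffusive time scale $T\asymp\varepsilon^{-2}$, the harmonic optimum is stable for every $M$ once $\varepsilon$ is small. When $M$ is in the range of the second row, a logarithmic speed-up already destabilizes it.

A negative second variation does not say how much can be gained. For expansions, the gain can be of leading order.

**Theorem 2.** *Fix $r>1$ and $T,m>0$, and let $M=m/\varepsilon^2$. Put $v_T=T-2\tanh(T/2)$. Then*

$$\lim_{\varepsilon\to0}\varepsilon^2\inf_F\mathcal C[F]=\Gamma:=\min_{\xi>0}\Big\{\frac{(\xi-1)^2}{4v_T}+\frac m2K(\xi^2/r^2)\Big\}, \tag{14}$$

*whereas $\liminf_{\varepsilon\to0}\varepsilon^2\mathcal C[F^*]>\Gamma$. If $m=T^{-4}$ and $T\le c(r)$, then*

$$\liminf_{\varepsilon\to0}\frac{\mathcal C[F^*]}{\inf_F\mathcal C[F]}\ge\frac{c(r)}T .$$

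The proof is in Sec. S4. The protocol that approaches $\Gamma$ is harmonic except for one short, spatially periodic pulse. The pulse preheats the particle by the amount that the expansion will cool it.

## V. Conclusion

The Gaussian ansatz is exact at moderate terminal weight and fails for sufficiently fast transitions at large weight. The failure is caused by structure finer than the mean free path, which an expansion in smooth functions of the macroscopic position does not resolve. Matching the best harmonic protocol therefore does not by itself show that a numerical method has found the optimum. Proposition 1 gives a sufficient test, valid for all parameters, that uses only the solution of Eqs. (4) and (7).

Some questions remain open. Part (ii) of Theorem 1 concerns the second variation, and we do not decide global optimality between the ranges (i) and (iii). We do not treat the exact final constraint $M=\infty$. Our two theorems concern small $\varepsilon$, so they make no claim about the benchmark at $\varepsilon=1$ in [2].

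---

# Supplementary material

## S1. Estimates on the harmonic optimum

We prove Proposition 2.

### A. A priori bounds

**A test protocol.** Fix $\eta_0>0$ with $\eta_0|r-1|<\min\{1,r\}/4$. Fix a smooth nondecreasing step $\chi$ from $0$ to $1$ on $[0,1]$, constant near both ends, with $\int\dot\chi^2\le(1+\eta_0)^2$. For $\xi$ between $a$ and $b$, set

$$D_t=[a+(\xi-a)\chi(t/T)]^2,\qquad \tilde x^2=D+\dot D/2,\qquad \tilde\theta=D/\tilde x^2 .$$

For $T\ge C$, this solves Eq. (4) with control $\tilde g=\ddot{\tilde x}+\dot{\tilde x}-\tilde\theta/\tilde x$, and it ends at $(\xi,0,1)$. Since $\tilde g=(\xi-a)\dot\chi(t/T)/T+O(a/T^2+1/a)$, we have

$$\sqrt T\,\|\tilde g\|\le(1+\eta_0)|\xi-a|+C(a/T+T/a). \tag{S1}$$

Taking $\xi=b$ gives a cost at most $Ca^2/T$.

Free diffusion has width $x^0_t=[a^2+2(t-1+e^{-t})]^{1/2}\asymp a$ and costs at most $CM$. Since $\nu\le c$, one of these two protocols shows that $\mathcal C[F^*]\le Ca^2\nu$. Put $\eta=a^{-1}+\sqrt\nu$. With Eq. (6) we obtain

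$$\|g\|^2\le Ca^2\nu,\qquad \int|g|\le Ca\sqrt{\nu T}\le Ca,\qquad |y|\le C\eta a,\qquad \int\theta\le C(T+a^2\nu). \tag{S2}$$

Solving Eq. (1) for $q_t$ and using Minkowski's inequality gives, for all parameters,

$$|x_t-x_t^0|\le\min\{1,T\}\int_0^T|g|. \tag{S3}$$

Hence $x\le Ca$.

**Lower bound on $x$.** Fix a small $c_2>0$, and take $c$ in Eq. (3) much smaller. There are three cases.

If $\nu T\le c_2$, Eqs. (S2) and (S3) give $x\ge a/2$.

If $T\ge c_2a^2$, the running cost is at most $C/c_2$. It bounds the relative entropy $\frac12K(x_t^2/(x_t^0)^2)$ of the position marginals, so $x\asymp a$.

In the remaining case, $c_2/\nu<T<c_2a^2$. Suppose that $x$ reaches $x_-=\min\{a,b\}/2$. Integrate $\frac d{dt}(x+y)=g+\theta/x$ up to the first visit, using $\theta/x>0$. If $x_T>x_-$, also integrate from the last visit to $T$, using $x\ge x_-$ and Eq. (S2). Then

$$\int|g|\ge(a-x_-)+(x_T-x_-)_+-C(\eta+c_2)a\ \ge\ |\xi-a|+x_--C(\eta+c_2)a,$$

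where $\xi$ is the point between $a$ and $b$ nearest to $x_T$. The test protocol ending at $\xi$ has no larger terminal cost than $F^*$. Optimality therefore forces $\int|g|\le\sqrt T\|\tilde g\|$, which contradicts Eq. (S1).

Thus $x\asymp a$ in all cases. By Eq. (6), $x_t^2\theta_t$ is a weighted average of earlier values of $x^2$. Hence $\theta\asymp1$.

### B. The terminal multiplier

Put $L=|\lambda_T|$. Equation (7) gives

$$\lambda_t=\lambda_T\beta_t-\int_t^T\frac{\beta_t}{\beta_{t'}}\,\frac{g\theta}x\,dt'. \tag{S4}$$

By Eq. (S2), the last term is $O(1)$ in both $L^\infty$ and $L^1$. So $\int|\lambda|\le C(1+L)$, and Eq. (7) yields $\Pi_t=\Pi_T+O((1+\eta L)/a)$.

Now consider the linear problem

$$\dot y=-y+g+S_1,\qquad \dot g=g-S_2,\qquad y_0=0,\qquad g_T=-2My_T .$$

Variation of constants gives

$$y_T=\frac1{1+M(1-e^{-2T})}\int_0^Te^{t-T}\Big[S_1(t)+\int_t^Te^{t-t'}S_2(t')\,dt'\Big]dt .$$

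It follows that $|y|+|g|\le C\sup(|S_1|+|S_2|)$, uniformly in $M$ and in $T\ge1$. If $S_1=0$ and $S_2\ge0$, then $\ddot y=y-S_2$ and $y_T\ge0$. The maximum principle then gives $y\ge0$, and bounds $y$ from below by the Dirichlet solution on any subinterval.

Let $y^{(1)}$ and $y^{(2)}$ be the solutions with $S_1=0$ and with $S_2=1$ and $S_2=2a\beta/x$, respectively. Both are nonnegative and bounded, and both are at least $c$ on $[T-\frac34,T-\frac14]$. Furthermore, $T_1:=\int y^{(1)}\asymp T$ and $\int y^{(2)}\le C$. The actual trajectory has $S_1=\theta/x$ and $S_2=\Pi+2\lambda/x$, so

$$y=\Pi_T\,y^{(1)}+\frac{\lambda_T}a\,y^{(2)}+O\Big(\frac{1+\eta L}a\Big). \tag{S5}$$

The terminal condition on $\Pi$ reads $b-x_T=T_2\Pi_T$, with $T_2\asymp a^2/M$. Add to it the integral of Eq. (S5), and use $T_1+T_2\asymp1/\nu$ and $\nu\le\eta$. This gives

$$\Pi_T=A_0(r-1)a\nu+O\big((1+\eta L)/a\big).$$

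Next, insert Eq. (S5) into $\lambda_T/M=\theta_T-1=-2\int_0^Te^{2(t-T)}\theta y/x\,dt$. The result is

$$\lambda_T\Big(\frac1M+\frac{A_2}{a^2}\Big)=-A_0A_1(r-1)\nu+O\Big(\frac{1+\eta L}{a^2}\Big),$$

where $A_0,A_1,A_2\asymp1$ are positive. Since $\eta$ is small, the term $\eta L$ is absorbed on the left. This proves the first part of Eq. (13).

In particular $L\le C(a^2\nu+1)$, and the linear estimate gives $|y|+|g|\le C(a\nu+1/a)$. Equation (S4) then gives the second part of Eq. (13). ∎

## S2. The unstable ripple

### A. The propagator

Let $\Phi(t,t')$ be the propagator of $\dot z=\omega\zeta$, $\dot\zeta=-\omega z-\gamma\zeta$, for $t\ge t'$. It is also the two-time covariance matrix under $\mathbb E_*$. Put $\sigma=t-t'$ and $\bar\sigma=\min\{\sigma,1\}$. By Proposition 2, $\gamma\asymp1$ and $\varpi:=a\omega\asymp1$, and both have bounded derivatives.

The ratio $\mathsf m=-\Phi_{\zeta z}/\Phi_{zz}$ starts from zero and solves $\dot{\mathsf m}=\omega-\gamma\mathsf m+\omega\mathsf m^2$. Hence $\mathsf m\asymp\bar\sigma/a$ and $\Phi_{zz}=\exp(-\int\omega\mathsf m)$. The ratio $\Phi_{z\zeta}/\Phi_{zz}$ solves the same Riccati equation backwards in $t'$. Variation of constants for $\Phi_{\zeta\zeta}$, together with $T\le\tau a^2$, now gives

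$$c\le\Phi_{zz}\le e^{-c\sigma\bar\sigma/a^2},\qquad |\Phi_{\zeta z}|\asymp|\Phi_{z\zeta}|\asymp\frac{\bar\sigma}a,\qquad |\Phi_{\zeta\zeta}|\le C(e^{-c\sigma}+a^{-2}). \tag{S6}$$

For $\sigma\le1$ we also have $1-\Phi_{zz}=\frac12\omega_t^2\sigma^2(1+O(\sigma))$. For $t'\le T-\frac12$,

$$\mathrm{Var}_*(z_{t'}\,|\,z_T,\zeta_T)=1-\Phi_{zz}(T,t')^2-\Phi_{\zeta z}(T,t')^2=2\int_{t'}^T\gamma\,\Phi_{\zeta z}(t,t')^2dt\ge\frac c{a^2}. \tag{S7}$$

### B. Proof of Theorem 1(iii)

By Eq. (13), $L=|\lambda_T|\ge c\Lambda$ is large, and $\lambda_T$ has the sign of $1-r$.

Take $k=C_1\sqrt{\ln(2+M)}$ with $C_1$ large, and set $S(z)=\sqrt2\sin(kaz)$. Let $\chi$ be a fixed smooth bump, translated so that its support lies in $(T-1,T-\frac12)$. Choose

$$\delta_t=-\sqrt\theta\,\omega\,B_t\,S'(z),\qquad B_t=\begin{cases}\chi(t),&r<1,\\ \chi(t)\cos kt,&r>1.\end{cases}$$

The first term of $Q$ is at most $Ck^2$.

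Along every path, $\sqrt\gamma\,\delta\,\zeta=-B\,\frac d{dt}S(z_t)$. So Eq. (11) becomes

$$h_t=-B_tS(z)+\int_0^t\dot B_{t'}\,\mathbb E_*[S(z_{t'})\,|\,z_t,\zeta_t]\,dt'.$$

By Eq. (S7), $|h_T|\le Cke^{-ck^2}$. For $C_1$ large, the last term of $Q$ is therefore at most $1$.

The same pathwise identity gives $\int\lambda\sqrt\gamma\,\delta\,\zeta\,dt=\int\partial_t(\lambda B)\,S(z_t)\,dt$. Hence the middle term of $Q$ equals

$$P=-\frac{\langle S^2\rangle}2\int\dot\lambda B^2\,dt+\iint_{t'<t}\partial_t(\lambda B)_t\,\dot B_{t'}\,R(t,t')\,dt'dt, \tag{S8}$$

where $\langle S^2\rangle=1-e^{-2k^2a^2}$ and

$$R(t,t')=\mathbb E_*[S(z_t)S(z_{t'})]=e^{-k^2a^2(1-\Phi_{zz})}-e^{-k^2a^2(1+\Phi_{zz})}.$$

On the support of the integrand,

$$R=e^{-k^2\varpi_t^2\sigma^2/2}+O\big(k^2\sigma^3e^{-ck^2\sigma^2}+e^{-k^2a^2}\big).$$

**Compression.** Here $\dot\lambda=2\gamma\lambda+O(1)\asymp L$ on $[T-1,T]$. The double integral in Eq. (S8) is $O(L/k)$. Thus $Q\le Ck^2-cL$, which is negative for $L\ge C'k^2$.

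**Expansion.** Here $\dot B=-k\chi\sin kt+O(1)$. The substitution $u=k\sigma$ gives

$$\int_{t'<t}\dot B_{t'}R\,dt'=-\chi(t)\big[I_c(t)\sin kt-I_s(t)\cos kt\big]+O(1/k),$$

where

$$I_c+iI_s=\int_0^\infty e^{iu-\varpi_t^2u^2/2}\,du,\qquad I_c=\sqrt{\pi/2}\;\varpi_t^{-1}e^{-1/(2\varpi_t^2)}\ge c .$$

Multiply by $\partial_t(\lambda B)=-k\lambda\chi\sin kt+O(L)$ and integrate. The terms of frequency $2k$ contribute $O(L)$, after one integration by parts. Therefore

$$P=\frac k2\int\lambda\chi^2I_c\,dt+O(L)\le-cLk .$$

Thus $Q\le Ck^2-cLk$, which is negative for $L\ge C'k$. ∎

## S3. Stability below the threshold

We prove Theorem 1(ii). By the proof of part (i), we may assume $M\ge c_1a$. Recall that $\ell=\sqrt{\ln a}$, and write $s=T-t$ for backward time.

Since $\Lambda\le\ell^2$, we have $\nu\le C\ell^2/a$. Proposition 2 and Eq. (4) give

$$\begin{gathered}\theta=1+O(a^{-1/2}),\qquad \lambda=\lambda_T\beta+O(a^{-1/2}),\\ \beta=e^{-2s}+O(a^{-1/2}e^{-s}),\qquad \omega_t/\omega_T=1+O\big(a^{-1/2}(1+s)\big).\end{gathered} \tag{S9}$$

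### A. Hermite decomposition

Let $H_n$ be the orthonormal Hermite polynomials, and expand $\delta=\sqrt\theta\sum_{n\ge1}\varphi_n(t)H_{n-1}(z)$. The linear dynamics preserves the total Hermite degree, so $Q$ is a sum over $n$. It suffices to treat one term $\varphi=\varphi_n$, with $\|\varphi\|=1$.

The response is $h=\sum_{i=0}^nu_i(t)H_{n-i}(z)H_i(\zeta)$. Its coefficients vanish at $t=0$ and solve a hierarchy of the usual type [10]:

$$\dot u_i=-\gamma i\,u_i-\omega\sqrt{i(n-i+1)}\,u_{i-1}+\omega\sqrt{(i+1)(n-i)}\,u_{i+1}+\varphi\,\mathbf 1_{i=1}. \tag{S10}$$

In these variables,

$$Q=\frac14\int\theta\varphi^2+\int\lambda\varphi u_1+\frac M2|u(T)|^2,\qquad \frac12\frac d{dt}|u|^2=\varphi u_1-\gamma\sum_i i\,u_i^2. \tag{S11}$$

The second identity gives $|u|\le1$.

Define the wave number $k=\omega_T\sqrt n\asymp\sqrt n/a$. Write $u_i(t)=\int_0^tG_i(t,t')\varphi(t')\,dt'$. Conditional expectation acts on Wick products factor by factor [11]. Thus $G_i$ is the coefficient of $Z^{n-i}W^i/\sqrt{(n-i)!\,i!}$ in

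$$(\Phi_{zz}Z+\Phi_{\zeta z}W)^{n-1}(\Phi_{z\zeta}Z+\Phi_{\zeta\zeta}W)\big/\sqrt{(n-1)!}\,.$$

For example, $G_0=\sqrt n\,\Phi_{zz}^{n-1}\Phi_{z\zeta}$. Put $\mathcal E=e^{-ck^2\sigma\bar\sigma}$. Equation (S6) and $k\ge c/a$ give

$$|G_0|\le Ck\bar\sigma\mathcal E,\qquad |G_1|\le C(e^{-c\sigma}+k^2\bar\sigma^2)\mathcal E,\qquad |G_2|\le Ck\bar\sigma(e^{-c\sigma}+k^2\bar\sigma^2)\mathcal E. \tag{S12}$$

Young's inequality, followed by Eq. (S10) for $i=1$, yields

$$\|u_1\|\le\frac C{1+k},\qquad \|u_0\|+\|u_2\|\le\frac Ck,\qquad \|\dot u_1\|\le C. \tag{S13}$$

Put $\mathcal W=\int\beta\varphi u_1$. The middle term of $Q$ is $\lambda_T\mathcal W+O(a^{-1/2})$, which is $O(\ell^2)$. If $|u(T)|>a^{-1/4}$, the terminal term exceeds $c_1\sqrt a/2$ and we are done. So assume $|u(T)|\le a^{-1/4}$. We will prove

$$-\frac C{\ell^2}\le\mathcal W\le\frac C\ell. \tag{S14}$$

This suffices. Under the hypothesis of (ii), Eq. (13) gives $-Cc\,\ell-C\le\lambda_T\le Cc\,\ell^2+C$ for either sign of $r-1$. Hence $\lambda_T\mathcal W\ge-1/10$ for $c$ small.

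For the lower bound in Eq. (S14), multiply the energy identity in Eq. (S11) by $\beta$ and use $\dot\beta=2\gamma\beta$:

$$\mathcal W=\frac12|u(T)|^2+\int\beta\gamma\sum_i(i-1)u_i^2\ \ge\ -C\|e^{-s}u_0\|^2-Ca^{-1/2}. \tag{S15}$$

Fix a small constant $c_*>0$, to be chosen below. Two ranges of $k$ are immediate.

- If $k\ge c_*\ell$, then Eq. (S14) follows from Eqs. (S13) and (S15).
- If $k\le\ell^{-2}$, multiply the equation for $u_1$ by $\beta u_1$ and integrate. This gives $\mathcal W=\frac12u_1(T)^2+O(k)$, and Eq. (S14) follows.

It remains to treat $\ell^{-2}<k<c_*\ell$.

### B. A force that leaves no final trace must oscillate

We use the moment method of [12] to show that $\varphi$ is small in a weak norm.

Extend $u$ by zero for $i>n$, and identify a sequence with the power series having those coefficients in the basis $W^i/\sqrt{i!}$. In the present range, $1/n\le C\ell^4/a^2$. By Eq. (S9), the tridiagonal matrix in Eq. (S10) therefore differs from that of

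$$\mathsf A=-W\partial_W-kW+k\partial_W$$

by $O\big(a^{-1/2}(1+k)(1+s)(1+i)^2\big)$ in row $i$.

The transpose is $\mathsf A^\top=-(W+k)(\partial_W-k)-k^2$. It has eigenvectors and eigenvalues

$$\psi_j=(W+k)^je^{kW},\qquad -\mu_j=-(k^2+j),\qquad j\ge0 .$$

This is the classical spectrum of the free Kramers operator [10]. The coefficient of $W$ in $\psi_j$ is $\pi_j=k^{j-1}\mu_j$, and $\pi_j\ge k^j$ for $j\ge1$.

The map $f(W)\mapsto e^{2kW-2k^2}f(W-2k)$ is unitary. It sends $(2W+5k)^j$ to $e^{-2k^2}\psi_j(2W)$. Since $W^i$ has norm $\sqrt{i!}\le j^{i/2}$ for $i\le j$, we get

$$\Big(\sum_i4^i\psi_{j,i}^2\Big)^{1/2}\le N_j:=e^{2k^2}(5k+2\sqrt j)^j .$$

The amplitudes $\alpha_j=\sum_i\psi_{j,i}u_i$ thus satisfy

$$\dot\alpha_j=-\mu_j\alpha_j+\pi_j\varphi+O\big(a^{-1/2}(1+k)(1+s)N_j\big),\qquad \alpha_j(0)=0,\qquad |\alpha_j(T)|\le a^{-1/4}N_j. \tag{S16}$$

Regard $\varphi$ as a function of $s\in(0,\infty)$ that vanishes for $s>T$, and let $\hat\varphi$ be its Laplace transform. Put $J=\lceil(1+k)\ell\rceil$, so that $k^2\le J$. Integrating Eq. (S16) gives

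$$|\hat\varphi(\mu_j)|\le Ca^{-1/4}e^{2k^2}(5+2\sqrt J/k)^J,\qquad 1\le j\le J. \tag{S17}$$

Let $\varphi^\parallel$ be the orthogonal projection of $\varphi$ onto the span of $e^{-\mu_1s},\dots,e^{-\mu_Js}$. By Cauchy's determinant formula, the biorthogonal basis of this span has norms

$$\sqrt{2\mu_j}\prod_{i\ne j}\frac{\mu_i+\mu_j}{|\mu_i-\mu_j|}\le\frac{(4J)^{J}}{(j-1)!\,(J-j)!}\le C^J .$$

Hence

$$\ln\big(a^{1/4}\|\varphi^\parallel\|\big)\le2k^2+CJ+J\ln(5+2\sqrt J/k).$$

For $\ell^{-2}<k\le1$, the right-hand side is $O(\ell\ln\ell)$. For $1\le k<c_*\ell$, it is at most $Cc_*\ln(1/c_*)\,\ell^2$. Since $\ell^2=\ln a$, we can fix $c_*$ so that $\|\varphi^\parallel\|\le a^{-1/8}\le1/J$.

The Laplace transform of $\varphi-\varphi^\parallel$ vanishes at $\mu_1,\dots,\mu_J$. It is therefore the Blaschke product $\mathfrak B(\mu)=\prod_{j=1}^J\frac{\mu_j-\mu}{\mu_j+\mu}$ times the Laplace transform of a function of $L^2$ norm at most $1$. On the line $\operatorname{Re}\mu=\frac12$, the product telescopes:

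$$|\mathfrak B(\tfrac12+i\Omega)|^2=\frac{(k^2+\frac12)^2+\Omega^2}{(k^2+J+\frac12)^2+\Omega^2}\le\frac{(1+k^2)^2+\Omega^2}{J^2}.$$

Take any $v\in H^1(0,T)$ and extend it boundedly to $\mathbb R$. Plancherel's theorem gives the key estimate

$$\Big|\int_0^Te^{-s/2}\varphi\,v\,ds\Big|\le\frac CJ\Big((1+k^2)\|v\|+\|\dot v\|\Big). \tag{S18}$$

### C. Bounds on heating and cooling

Apply Eq. (S18) with $v=e^{-3s/2}u_1$. By Eqs. (S9) and (S13),

$$|\mathcal W|\le C(1+k)/J+Ca^{-1/2}\le C/\ell .$$

This is the upper bound in Eq. (S14). By Eq. (S15), it remains to show that $\|e^{-s}u_0\|\le C/\ell$. Fix a large constant $k_0$, and let $\chi$ be any function with $\|\chi\|=1$.

**Case $k\ge k_0$.** We have $\int\chi\,e^{-s/2}u_0=\int e^{-s/2}\varphi\,v$, where

$$v(t')=\int_{t'}^Te^{\sigma/2}G_0(t,t')\chi(t)\,dt .$$

The backward equations are $\partial_{t'}\Phi_{zz}=\omega\Phi_{z\zeta}$ and $\partial_{t'}\Phi_{z\zeta}=\gamma\Phi_{z\zeta}-\omega\Phi_{zz}$. They give $|\partial_{t'}G_0|\le Ck(1+k^2\bar\sigma^2)\mathcal E$. For $k\ge k_0$, the factor $e^{\sigma/2}$ is absorbed by $\mathcal E$. Also $G_0(t,t)=0$. Young's inequality therefore gives $\|v\|\le C/k$ and $\|\dot v\|\le C$. By Eq. (S18), $\|e^{-s/2}u_0\|\le Ck/J\le C/\ell$.

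**Case $k<k_0$.** The identity $1=e^{k^2}\sum_j(-k)^j\psi_j/j!$ gives

$$u_0=e^{k^2}\sum_{j\ge0}\frac{(-k)^j}{j!}\,\alpha_j .$$

If $\mu_j\ge3/4$, solve Eq. (S16) from $t=0$ and pair $e^{-s/2}\alpha_j$ with $\chi$. If $\mu_j<3/4$, solve it from $t=T$ and pair $e^{-s}\alpha_j$ with $\chi$. The contribution of $\varphi$ is $\pm\pi_j\int e^{-s/2}\varphi\,v$, where, respectively,

$$v(s)=\int_0^se^{-(\mu_j-1/2)(s-s')}\chi(s')\,ds',\qquad v(s)=e^{-s/2}\int_s^Te^{-(1-\mu_j)(s'-s)}\chi(s')\,ds'.$$

In both cases $\|v\|+\|\dot v\|\le C$, uniformly in $j$. Equations (S16) and (S18) give

$$\|e^{-s}\alpha_j\|\le C\big(\pi_j/J+a^{-1/4}N_j\big).$$

The sum $\sum_jk^j(\pi_j+N_j)/j!$ is bounded for $k<k_0$. Hence $\|e^{-s}u_0\|\le C/\ell$.

This proves Eq. (S14), and with it Theorem 1(ii). ∎

## S4. The gain at leading order

We prove Theorem 2. Except in the last step, constants may depend on $T$ and $m$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

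The function minimized in Eq. (14) is strictly convex, and its minimizer $\xi$ lies in $(1,r)$. Define

$$\phi(t)=1-\frac{2e^{t-T}}{1+e^{-T}},\qquad X_t=1+\frac{\xi-1}{v_T}\int_0^t\Big(1-\frac{\cosh(t'-T/2)}{\cosh(T/2)}\Big)dt'.$$

Then $\int\phi^2=v_T$ and $\ddot X+\dot X=(\xi-1)\phi/v_T$. The function $X$ increases from $1$ to $\xi$, with $\dot X_0=\dot X_T=0$. Put

$$\Theta=1+\int_0^Te^{2t}\,\partial_t(X^2)\,dt>1 .$$

**Lower bound.** Consider admissible protocols of cost $O(a^2)$. Since Gaussians maximize entropy at fixed second moments,

$$\mathrm{KL}[f_T|\rho_f]\ge\tfrac12K(\mathbb Eq_T^2/b^2)+\tfrac12K(\mathbb Ep_T^2).$$

So $\|p_T\|_2=O(1)$. Integrating the equations for $q+p$ and for $e^tp$ now gives

$$q_T-q_0=\int_0^T\phi\,F_t(q_t)\,dt+O_{L^2}(1).$$

Therefore

$$\big|\,\|q_T\|_2-a\,\big|\le\|q_T-q_0\|_2\le\Big(v_T\,\mathbb E\int F^2\Big)^{1/2}+O(1). \tag{S19}$$

These bounds imply $\liminf\varepsilon^2\mathcal C\ge\Gamma$.

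**Upper bound.** First consider a comparison process $(\tilde q,\tilde p)$ started from the hot state $\mathcal N(0,a^2)\otimes\mathcal N(0,\Theta)$. Drive it by the linear force $\tilde F$ that makes its width equal to $aX_t$. By Eq. (4), the slope of this force is $(\ddot X+\dot X)/X+O(a^{-2})$. By Eq. (6) and the choice of $\Theta$, its final law is

$$\tilde f_T=\mathcal N(0,a^2\xi^2)\otimes\mathcal N(0,1).$$

Its cost is $a^2\Gamma+o(a^2)$.

We imitate the hot initial state by using the fine digits of the position as a source of randomness. Let $\tilde q_0\sim\mathcal N(0,a^2)$, $p_0\sim\mathcal N(0,1)$ and a uniform variable $Y\in(0,1)$ be independent. Let $\Xi\sim\mathcal N(0,\Theta-1)$ be the quantile transform of $Y$, and put $\tilde p_0=p_0+\Xi$.

Fix $\eta>0$ and a smooth $1$-periodic function $\psi$ with $\|\psi(Y)-\Xi\|_2\le\eta$. Divide the line into cells $[i\eta,(i+1)\eta)$. Let $q_0$ be the $Y$-quantile of $\mathcal N(0,a^2)$ conditioned on the cell that contains $\tilde q_0$. Then $(q_0,p_0)$ has law $\rho_i$, and $|q_0-\tilde q_0|\le\eta$. As $a\to\infty$ the conditional law becomes uniform, so $\psi(q_0/\eta)-\psi(Y)\to0$ in $L^2$.

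Drive $(q,p)$ with the same noise as $(\tilde q,\tilde p)$ and with the force

$$F_t(q)=\tilde F_t(q)+a\,\mathbf 1_{t<1/a}\,\psi(q/\eta).$$

During the pulse, $p=O_{L^2}(1)$ and $q_t-q_0=O_{L^2}(1/a)$. The pulse therefore delivers the impulse $\psi(Y)+o_{L^2}(1)$. At time $1/a$, the two processes are within $2\eta+o(1)$ of each other in $L^2$.

From then on they have the same Gaussian transition kernel. Its mean is a uniformly bounded linear map of the starting point. Its covariance converges as $a\to\infty$ to a positive definite matrix, because the noise in $p$ reaches $q$ through $\dot q=p$. Joint convexity of relative entropy gives

$$\mathrm{KL}[f_T|\tilde f_T]\le C\eta^2+o(1).$$

Moreover, $q_t-\tilde q_t=O_{L^2}(1)$ throughout, and $\ln(\tilde f_T/\rho_f)$ is a fixed quadratic function of $q/a$. The pulse changes the running cost by $O(a)$. Hence $\varepsilon^2\mathcal C[F]\le\Gamma+C\eta^2+o(1)$. Letting $\eta\to0$ proves Eq. (14).

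**Harmonic protocols cost more.** Suppose that $\varepsilon^2\mathcal C[F^*]\to\Gamma$ along a sequence. Then $x_T/a\to\xi$, and both inequalities in Eq. (S19) are saturated at order $a$. Expanding squares gives

$$\|q_T-\xi q_0\|_2=o(a),\qquad \mathbb E\int\big(F^*-(\xi-1)\phi\,q_0/v_T\big)^2=o(a^2).$$

By Eq. (1), $x_t/a\to X_t$ uniformly. Equation (6) then gives

$$\theta_T\to1-e^{-2T}(\Theta-1)/\xi^2<1 .$$

The term $K(\theta_T)$ in Eq. (5) thus adds a positive amount to $\Gamma$, which is a contradiction.

**The ratio is unbounded.** Let $m=T^{-4}$, and let constants depend only on $r$. Since $v_T\sim T^3/12$ as $T\to0$, we have $\Gamma\le CT^{-3}$.

If a harmonic protocol has $x_T^2\theta_T\le a^2(1+r^2)/2$, its terminal cost is at least $cM=ca^2T^{-4}$.

Otherwise, Eq. (6) gives $\max_t x_t^2\ge a^2(r^2-1)/(4T)$. For small $T$, Eq. (S3) then yields $T^{3/2}\|g\|\ge caT^{-1/2}$. So the running cost is at least $ca^2T^{-4}$.

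In both cases $\varepsilon^2\mathcal C[F^*]\ge cT^{-4}\ge c'\Gamma/T$. ∎
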